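\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{{\cal Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\numberwithin{equation}{section}
\begin{document}

\vspace*{1cm}
\begin{center}
{\Large\bf One-particle symmetries of Dyson's Brownian motion\\[1mm]
and the Schr\"odinger-Virasoro group}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{2mm}
\begin{quote}
\footnotesize
The Schr\"odinger-Virasoro group acts on trajectories by time changes coupled to affine maps of space. For one particle it belongs to a much larger family of noise-preserving transformations, in which each trajectory carries its own clock. We ask which maps of trajectories are still symmetries when applied to each particle of Dyson's Brownian motion. Let $N\ge2$, $\beta\ge1$, let the potential be $C^2$ with second derivative bounded below, and let the initial law have a positive density. We prove that, on a compact time interval, an injective Borel map preserves the measure class of the $N$-particle process if and only if it is almost everywhere a Schr\"odinger-Virasoro transformation of Sobolev class, reflections of space and time being allowed. Neither continuity nor causality is assumed. The result extends to the half-line for bijections with finite delay. For the equilibrium dynamics with $\beta>1$, we also show that a bounded deformation of size $\eps$ whose clock depends on the trajectory at first order creates a collision with probability of exact order $\eps^{(\beta-1)/2}$. For $1<\beta\le3$ such a deformation has therefore no first-order change-of-measure formula in total variation.
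\end{quote}

\vspace{4mm}

\tableofcontents

\section{Introduction}

The model is fixed in \S0.1. Earlier work, and the question to which it leads, are discussed in \S0.2. The answer is described in \S0.3.

\subsection{The model}

Dyson's Brownian motion \cite{Dys} is the solution of
\begin{equation}\label{eq:L}
d\lambda_i=dB_i-\frac{\partial W}{\partial\lambda_i}\,dt,\qquad
W(\lambda)=-\beta\sum_{i<j}\log|\lambda_i-\lambda_j|+\sum_iV(\lambda_i),
\end{equation}
where $B_1,\ldots,B_N$ are independent Brownian motions. As in \cite{Unt}, all Brownian motions have variance $2t$. Our {\em standing assumptions} are:
\begin{itemize}
\item $N\ge2$ and $\beta\ge1$;
\item $V\in C^2(\R)$ and $V''$ is bounded below;
\item the initial law is equivalent to Lebesgue measure on $\R^N$.
\end{itemize}
The particles then neither collide nor explode. We call the law $\Q$ of $(\lambda_1,\ldots,\lambda_N)$ over a time interval $I$ a {\em Dyson law} on $I$. It is a measure on $C(I)^N$, where $C(I)$ is the space of continuous real functions on $I$. We write $\Q^<$ for $\Q$ conditioned on $\lambda_1<\cdots<\lambda_N$.

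By the {\em equilibrium dynamics} we mean the case where, in addition, $V(a)/\log|a|\to+\infty$ as $|a|\to\infty$ and the initial law is ${\cal P}_{eq}\propto e^{-W}d\lambda$. This process is stationary and reversible.

\subsection{Symmetries and rigidity: earlier work}

The Schr\"odinger-Virasoro algebra \cite{Hen,RogUnt} is represented by the vector fields
\[
X_f=-f(t)\partial_t-\tfrac12\dot f(t)\lambda\partial_\lambda,\qquad Y_g=-g(t)\partial_\lambda .
\]
Unterberger \cite{Unt} used it to derive dynamical counterparts of the Virasoro constraints of indices $n=0,-1$ for (\ref{eq:L}). In order to reach the other indices he introduced a Lie algebra of {\em noise-preserving transformations}, spanned by
\begin{equation}\label{eq:NP}
\delta\lambda(t)=\lambda(t)^{n+1}\Phi(t,\lambda),\qquad
\delta t=2(n+1)\int_0^t\lambda(s)^n\Phi(s,\lambda)\,ds,
\end{equation}
where $\Phi$ is an iterated integral of the past of the trajectory. Such a transformation is applied to each particle separately, so that different particles acquire in general different {\em proper times}. For $N=1$ this only changes the drift. For $N\ge2$ the first-order computation of \cite[\S1.2]{Unt} again produces a change of drift, but one which is singular when two particles are close. Its analysis is left open there.

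This suggests a question which, to our knowledge, has not been raised: {\em what are all the maps of trajectories which, applied to each particle, change a Dyson law only by a positive density?} In particular, is the Schr\"odinger-Virasoro group just the tractable part of a larger symmetry group?

The classification results known to us concern a single process, and assume from the start that the map comes from a map of points. Dudley \cite{Dud} showed that if $f$ is continuous and the law of $f(B)$ is absolutely continuous with respect to that of $B$, then $f(a)=\pm a$; see also \cite{Teh}. Shepp \cite{She} studied the equivalence with Wiener measure of Gaussian processes such as $\dot\phi(t)^{-1/2}B(\phi(t))$. Deh\`o, De Vecchi, Morando and Ugolini \cite{DDMU} solve Lie's determining equations for smooth point transformations with a deterministic time change. For Brownian motion on the line they find a family of symmetries depending on two functions of time. None of these results applies to (\ref{eq:NP}), and for one particle the restriction to point transformations cannot be removed (\S1.2).

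Two other sources are relevant for our method. Order isomorphisms between lattices of continuous functions on compact spaces come from maps of points. This goes back to Kaplansky \cite{Kap}; see \cite{Cab,LeuTan} for the general form of such isomorphisms. Our maps are only defined almost everywhere, so these theorems do not apply directly, but Lemma \ref{lem:cut} adapts their compactness argument. The second source is the theorem of Alexandrov and Zeeman \cite{Ale,Zee}, which recovers the symmetries of Minkowski space from its causal relation. Here the relation ``two trajectories do not meet'' plays the role of causality.

\subsection{Main results}

Under the standing assumptions we prove the following.

\begin{itemize}
\item[(i)] {\em Rigidity} (Theorem \ref{th:main}). Let $\Q,\Q'$ be Dyson laws on compact intervals $I,I'$, with the same $N$, and let $T:C(I)\to C(I')$ be an injective Borel map. The law of $(T\lambda_1,\ldots,T\lambda_N)$ under $\Q$ is equivalent to $\Q'$ if and only if, almost everywhere,
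\[
(Tx)(t)=\pm|\dot\phi(t)|^{-1/2}\,x(\phi(t))+g(t),
\]
where $\phi:I'\to I$ is a $C^1$-diffeomorphism and $\dot\phi,g$ belong to the Sobolev space $H^1$.

A priori, $(Tx)(t)$ may depend on the whole of $x$ in any measurable way. Nothing new appears if the ordered particles are transformed by $N$ different maps. On $\R_+$ the conclusion holds for bijections $T$ such that $T$ and $T^{-1}$ look only a finite time ahead (Theorem \ref{th:halfline}), a class which contains the proper-time transformations of \S1.2. For maps which preserve the equilibrium dynamics exactly, injectivity need not be assumed, and only reflections of time and space remain (Corollary \ref{cor:exact}).

These statements follow from a theorem about Wiener measure alone (Theorem \ref{th:core}). It says that the measure class, together with the knowledge of which pairs of paths meet, determines the space-time coordinates up to the Schr\"odinger-Virasoro group.

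\item[(ii)] {\em Size of the defect} (Theorem \ref{th:exponent}). Consider the equilibrium dynamics with $\beta>1$, and a bounded deformation of size $\eps$ whose clock depends on the trajectory at first order, for instance (\ref{eq:NP}) with $n\ge1$ and a cut-off at large $|\lambda|$. The deformed particles collide with a probability lying between two positive multiples of $\eps^{(\beta-1)/2}$. For Hermitian matrices ($\beta=2$) this is $\sqrt\eps$, which dominates any first-order term. For $1<\beta\le3$ the deformed law cannot be written $(1+\eps Z)\Q+o(\eps)$ in total variation.
\end{itemize}

\subsection{Open questions}

Result (ii) does not exclude identities which hold only when tested against smooth observables. It also suggests that a first-order formula in total variation does hold for noise-preserving deformations when $\beta>3$; we do not prove this. We do not treat $\beta<1$, deterministic initial positions, or maps which mix the trajectories of different particles. Finally, it would be interesting to have a local version of Theorem \ref{th:core}, for maps defined only on a set of positive Wiener measure.

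\subsection{Plan of the article}

Section 1 contains the definitions, and examples which show the role of the hypotheses. The rigidity theorem for Wiener measure is proved in section 2 and applied to Dyson laws in section 3. Section 4, which does not use sections 2 and 3, gives the collision exponent. Two standard lemmas are proved in the appendix (section 5).

\section{Definitions and first examples}

\subsection{Wiener and Dyson measure classes}

Unless otherwise stated, $I,I',J$ are compact intervals of positive length. Two paths $x,y\in C(I)$ {\em meet on} $J\subset I$ if $x(t)=y(t)$ for some $t\in J$. We write $x<y$ if $x(t)<y(t)$ for all $t\in I$. Thus two paths which do not meet on $I$ satisfy $x<y$ or $y<x$. Equivalence of measures is denoted by $\sim$, and $T^{\otimes N}(x_1,\ldots,x_N):=(Tx_1,\ldots,Tx_N)$.

Let $\mu_I$ be the law of Brownian motion on $I$ with a standard Gaussian initial value. ``Almost every path'' always refers to this measure. It is equivalent to the stationary, reversible Wiener measure whose initial distribution is Lebesgue measure. We use the following classical facts.
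\begin{itemize}
\item[(P1)] Non-empty open subsets of $C(I)$ have positive measure. The values of the path at finitely many distinct times have a positive joint density.
\item[(P2)] The class of $\mu_I$ is invariant under $x\mapsto-x$ and under time reversal. Restriction to $J\subset I$ maps it to the class of $\mu_J$.
\item[(P3)] (Cameron-Martin) Translation by $g\in C(I)$ preserves the class of $\mu_I$ if and only if $g\in H^1(I)$.
\item[(P4)] If $J\subset I$ and $t\in I\setminus J$, then $x(t)$ is not almost surely a function of $x|_J$.
\end{itemize}

\begin{Definition}[Schr\"odinger-Virasoro maps]\label{def:SV}
A map $S:C(I')\to C(J)$ is a {\em Schr\"odinger-Virasoro map} if
\begin{equation}\label{eq:SV}
(Sy)(t)=\pm|\dot\phi(t)|^{-1/2}\,y(\phi(t))+g(t),\qquad t\in J,
\end{equation}
where the sign is constant, $\phi:J\to I'$ is $C^1$, $\dot\phi$ does not vanish, and $\dot\phi,g\in H^1(J)$. It is a {\em Schr\"odinger-Virasoro transformation} if moreover $\phi(J)=I'$.
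\end{Definition}

Schr\"odinger-Virasoro transformations are bijective, and their inverses and compositions are of the same form. When $\phi$ is smooth and increasing and the sign is $+$, they are the transformations of \cite[\S3]{Unt}. The next two lemmas are proved in the appendix.

\begin{Lemma}\label{lem:SV}
If $S:C(I')\to C(J)$ is a Schr\"odinger-Virasoro map, then $S_*\mu_{I'}\sim\mu_J$.
\end{Lemma}

\begin{Lemma}\label{lem:Dyson}
Every Dyson law on $I$ is equivalent to the restriction of $\mu_I^{\otimes N}$ to the set of $N$-tuples of paths no two of which meet. The same holds if the solution of (\ref{eq:L}) and the Brownian motions are started from a fixed configuration of distinct points.
\end{Lemma}

\subsection{One particle}

Let $v(t,a)$ be smooth and bounded on $\R_+\times\R$, with bounded derivatives, and let $f(t,a)=a+\eps v(t,a)$. The finite form of a noise-preserving transformation is
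\begin{equation}\label{eq:proper}
(T_\eps x)(c(t,x))=f(t,x(t)),\qquad c(t,x)=\int_0^t\big(\partial_af(s,x(s))\big)^2ds ,
\end{equation}
where $c$ is the proper time. For small $\eps$ we have $\frac12\le\partial_tc\le2$. Given $y=T_\eps x$, the inverse of the clock is the unique solution of
\[
\frac{dt}{ds}=\Big(\partial_af\big(t,f(t,\cdot)^{-1}(y(s))\big)\Big)^{-2},\qquad t(0)=0 .
\]
Hence $T_\eps$ is a bijection of $C(\R_+)$, and each of the paths $x$, $T_\eps x$ is determined on $[0,t]$ by the restriction of the other to $[0,2t]$. By It\^o's formula and a time change, $T_\eps$ maps Brownian motion to a Brownian motion with bounded drift. So it preserves the Wiener class on every $[0,t]$, for every choice of $v$. There is no rigidity for one particle.

\subsection{Several particles}

Let $\Q$ be a Dyson law on $[0,1]$. Two examples explain the hypotheses of result (i).

\medskip
\noindent{\bf A. Absolute continuity is not enough.} The map $(Tx)(t)=x(t)+\int_0^tx(s)\,ds$ is a bijection, and it preserves the Wiener class by Girsanov's theorem. Since $x<y$ implies $Tx<Ty$, Lemma \ref{lem:Dyson} gives $T^{\otimes N}_*\Q\ll\Q$. But $T$ is not of the form (\ref{eq:SV}).

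\medskip
\noindent{\bf B. Injectivity cannot be dropped.} Let $(T_\pm x)(t)=\sqrt{3/2}\,\big(x(\frac t3)\pm x(\frac{2+t}3)\big)$. The law of $(T_+x,T_-x)$ is equivalent to $\mu_{[0,1]}^{\otimes2}$, and $x<y$ implies $T_+x<T_+y$. Conversely, suppose that the paths $T_+x_i$ are given and do not meet. With positive conditional probability the $T_-x_i$ are so small that the $x_i$ are ordered in the same way on the two outer thirds of $[0,1]$, and the $x_i$ do not meet on the middle third. Thus $(T_+^{\otimes N})_*\Q\sim\Q$, although $T_+$ is not of the form (\ref{eq:SV}).

\section{Recovering space-time from the meeting relation}

\subsection{Statement}

The main case of the following theorem is $J=I$. A smaller window $J$ will be needed for the half-line.

\begin{Theorem}[rigidity of the meeting relation]\label{th:core}
Let $J\subset I$ and let $T:C(I)\to C(I')$ be a Borel map such that $T_*\mu_I\sim\mu_{I'}$. Assume that, for $\mu_I^{\otimes2}$-almost every $(x,y)$,
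\begin{equation}\label{eq:H}
x,y\ \mbox{meet on }J\quad\Longrightarrow\quad Tx,Ty\ \mbox{meet on }I'\quad\Longrightarrow\quad x,y\ \mbox{meet on }I .
\end{equation}
Then there is a Schr\"odinger-Virasoro map $S:C(I')\to C(J)$ such that $x|_J=S(Tx)$ for almost every $x$. If $J=I$, then $T$ is almost everywhere equal to a Schr\"odinger-Virasoro transformation.
\end{Theorem}

We first recover the order of the paths (\S2.2), and then the points of space-time (\S2.3). The behaviour of Brownian motion at small scales forces the resulting point map to be affine in space (\S2.4), and (P3) gives its regularity in time (\S2.5).

\subsection{The order}

Take an i.i.d.\ sequence with law $\mu_I$. By (P1) and Fubini's theorem, almost surely it is dense in $C(I)$, any two of its terms satisfy (\ref{eq:H}), and each term satisfies (\ref{eq:H}) together with almost every path. Fix a realization $D$ with these properties. Let $\Omega$ be the set of paths $x$ such that $(x,d)$ satisfies (\ref{eq:H}) for every $d\in D$. It has full measure and contains $D$.

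Call {\em edge} a pair $(x,y)\in\Omega^2$ such that $x<y$ and at least one of $x,y$ belongs to $D$. By (\ref{eq:H}), an edge satisfies $Tx<Ty$ or $Tx>Ty$. We give it the sign $+$ or $-$ accordingly.

\begin{Lemma}\label{lem:sign}
All edges have the same sign.
\end{Lemma}

\Proof We use the forcing rule from the theory of comparability graphs \cite{Gal}. Let $(x,y)$ and $(x,y')$ be edges, and let $t_1\ne t_2$ be points of $J$. The conditions
\[
z>x,\qquad z(t_1)<\min(y(t_1),y'(t_1)),\qquad z(t_2)>\max(y(t_2),y'(t_2))
\]
define a non-empty open set, so they hold for some $z\in D$. This path meets $y$ and $y'$ on $J$, hence $Tz$ meets $Ty$ and $Ty'$. None of these three paths meets $Tx$, so all three lie on the same side of $Tx$. Thus two edges with the same lower end have the same sign. By symmetry, so do two edges with the same upper end.

Given two edges $(x,y)$ and $(x',y')$, choose $w\in D$ above $x$ and $x'$. Then $(x,y)$, $(x,w)$, $(x',w)$ and $(x',y')$ have the same sign. \eop

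By (P2) we may replace $T$ by $-T$. We assume from now on that all signs are $+$.

\subsection{The points}

A point $(t,a)$ of space-time is encoded by the set of paths which pass above it.

\begin{Lemma}\label{lem:cut}
For every $(t,a)\in J\times\R$ there is $(s,b)\in I'\times\R$ such that
\begin{equation}\label{eq:cut}
\{x:\ x(t)>a\}=\{x:\ (Tx)(s)>b\}\qquad\mbox{up to a null set.}
\end{equation}
\end{Lemma}

\Proof Let $\Omega_+=\{x\in\Omega:x(t)>a\}$ and $\Omega_-=\{y\in\Omega:y(t)<a\}$. Both sets are non-empty. Take $x_1,\ldots,x_k\in\Omega_+$, $y_1,\ldots,y_k\in\Omega_-$ and $t'\in J\setminus\{t\}$. Since $D$ is dense, there are $z,w\in D$ with
\[
z<\min_ix_i,\qquad w>\max_iy_i,\qquad z(t)>a>w(t),\qquad z(t')<0<w(t').
\]
The paths $z,w$ meet on $J$, so $(Tz)(s)=(Tw)(s)$ for some $s\in I'$. Since $(z,x_i)$ and $(y_i,w)$ are edges,
\[
(Tx_i)(s)>(Tz)(s)=(Tw)(s)>(Ty_i)(s),\qquad i=1,\ldots,k .
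\]
Therefore the closed sets $\{s\in I':(Tx)(s)\ge(Ty)(s)\}$, indexed by $(x,y)\in\Omega_+\times\Omega_-$, have the finite intersection property. Let $s$ belong to all of them, and choose $b\in\R$ with
\[
\sup_{y\in\Omega_-}(Ty)(s)\le b\le\inf_{x\in\Omega_+}(Tx)(s).
\]
The events $\{x(t)=a\}$ and $\{(Tx)(s)=b\}$ are null, so (\ref{eq:cut}) holds. \eop

\begin{Lemma}\label{lem:point}
There are a continuous injection $\phi:J\to I'$ and a function $F:J\times\R\to\R$ with the following properties. Each $F(\cdot,a)$ is continuous. Each $F(t,\cdot)$ is an increasing, locally absolutely continuous homeomorphism of $\R$. For each $t\in J$,
\begin{equation}\label{eq:point}
(Tx)(\phi(t))=F(t,x(t))\qquad\mbox{almost surely.}
\end{equation}
\end{Lemma}

\Proof By (P1) and $T_*\mu_I\sim\mu_{I'}$,
\begin{equation}\label{eq:nested}
\{(Tx)(s)>b\}\subset\{(Tx)(s')>b'\}\ \mbox{up to a null set}\quad\Longleftrightarrow\quad s=s'\ \mbox{and}\ b\ge b' .
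\end{equation}
The same criterion holds for the events $\{x(t)>a\}$. Hence the point $(s,b)$ in (\ref{eq:cut}) is unique, $s=:\phi(t)$ does not depend on $a$, $\phi$ is injective, and $b=:F(t,a)$ is strictly increasing in $a$.

Let $t_n\to t$, and suppose that $(\phi(t_n),F(t_n,a))$ tends to $(s,b)\in I'\times[-\infty,+\infty]$ along a subsequence. The indicator functions of the two sides of (\ref{eq:cut}) converge almost surely, so $\{x(t)>a\}=\{(Tx)(s)>b\}$ up to a null set. Thus $b$ is finite, and $(s,b)=(\phi(t),F(t,a))$ by uniqueness. This proves that $\phi$ and $F(\cdot,a)$ are continuous.

Fix $t$ and put $Y=(Tx)(\phi(t))$. By (\ref{eq:cut}) for rational $a$, the variable $Y$ lies almost surely between the left and right limits of $F(t,\cdot)$ at $x(t)$. A monotone function has countably many jumps, so (\ref{eq:point}) follows.

The law of $Y$ is equivalent to Lebesgue measure. So the increasing function $F(t,\cdot)$ has dense range, and is a homeomorphism of $\R$. If $A\subset\R$ is a null Borel set, the event $\{Y\in F(t,A)\}=\{x(t)\in A\}$ is null, hence $F(t,A)$ is null. A continuous monotone function which maps null sets to null sets is locally absolutely continuous. \eop

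The function $\phi$ is strictly monotone. Composing $T$ with the time reversal of $I'$ if necessary, we assume that it is increasing.

\subsection{The noise invariance condition}

For smooth $F$ and $\phi$, comparing quadratic variations in (\ref{eq:point}) gives $(\partial_aF)^2=\dot\phi$. This is the noise invariance condition of \cite{Unt}, with the difference that the clock $\phi$ is now known to be the same for all paths. Since we have no differentiability in time, we compare conditional quantiles instead.

\begin{Lemma}\label{lem:affine}
The function $\phi$ is $C^1$, $\dot\phi>0$, and $F(t,a)=\dot\phi(t)^{1/2}a+F(t,0)$.
\end{Lemma}

\Proof Let $t_0=\min J$, fix $t\in J$ with $t>t_0$, and let $0<h<t-t_0$. Put
\[
y=Tx,\qquad s=\phi(t),\qquad\delta=\phi(t)-\phi(t-h)>0,\qquad{\cal G}_h=\sigma\big(x(u):t_0\le u\le t-h\big).
\]
By Lemma \ref{lem:point}, ${\cal G}_h$ is also generated, up to null sets, by the restriction of $y$ to $[\phi(t_0),s-\delta]$.

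Let $K=[\phi(t_0),s]$. The law of $y|_K$ has a positive density $Z$ with respect to $\mu_K$. Let $Z_h$ be the conditional expectation of $Z$ under $\mu_K$, given the path up to time $s-\delta$. By martingale convergence, $Z_h\to Z$ in $L^1(\mu_K)$ as $h\to0$. Let $\Gamma$ be the standard Gaussian distribution function. For every ${\cal G}_h$-measurable variable $q$, Bayes' formula gives
\begin{equation}\label{eq:Bayes}
\E\,\Big|\,\mu_I\big(y(s)-y(s-\delta)\le q\sqrt{2\delta}\ \big|\ {\cal G}_h\big)-\Gamma(q)\Big|\ \le\ \|Z-Z_h\|_{L^1(\mu_K)} .
\end{equation}
For $c\in\R$, apply this to
\[
q=q_h(c):=\frac{F\big(t,x(t-h)+c\sqrt{2h}\big)-y(s-\delta)}{\sqrt{2\delta}} .
\]
By (\ref{eq:point}), the event in (\ref{eq:Bayes}) is then $\{x(t)-x(t-h)\le c\sqrt{2h}\}$, whose conditional probability is $\Gamma(c)$. Hence $q_h(c)\to c$ in probability. Put
\[
A_h=F\big(t,x(t-h)+\sqrt{2h}\big)-F\big(t,x(t-h)\big).
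\]
Subtracting the cases $c=1$ and $c=0$, we get $A_h/\sqrt{2\delta}\to1$ in probability.

On the other hand, $F(t,\cdot)$ is almost surely differentiable at $x(t)$, and the variables $(x(t-h)-x(t))/\sqrt h$ are tight. So $A_h/\sqrt{2h}\to\partial_aF(t,x(t))$ in probability. Taking the quotient of the two limits,
\[
\Big(\frac{\phi(t)-\phi(t-h)}h\Big)^{1/2}\longrightarrow\ \partial_aF(t,x(t))\qquad\mbox{in probability.}
\]
The left-hand side is deterministic. Thus $\partial_aF(t,\cdot)$ is almost everywhere equal to a constant $\sigma(t)$, and $\phi$ has left derivative $\sigma(t)^2$ at $t$. By absolute continuity, $F(t,a)=\sigma(t)a+F(t,0)$.

By Lemma \ref{lem:point}, this formula extends to $t=t_0$, and $\sigma=F(\cdot,1)-F(\cdot,0)$ is continuous and positive on $J$. A continuous function with a continuous left derivative is $C^1$, so $\dot\phi=\sigma^2$. \eop

\subsection{End of the proof of Theorem \ref{th:core}}

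Put $\rho=\dot\phi^{-1/2}$, $g=-\rho F(\cdot,0)$ and $Sy=\rho\cdot(y\circ\phi)+g$. By (\ref{eq:point}) at rational times and continuity of the paths, $x|_J=S(Tx)$ almost surely. In particular $S_*\mu_{I'}\sim\mu_J$, by (P2).

Translation by the constant $1$ preserves the class of $\mu_{I'}$, and $S(y+1)=Sy+\rho$. So translation by $\rho$ preserves the class of $\mu_J$. By (P3), $\rho\in H^1(J)$, and hence $\dot\phi\in H^1(J)$. Lemma \ref{lem:SV} now applies to the map $y\mapsto Sy-g$. It shows that translation by $g$ preserves the class of $\mu_J$, so $g\in H^1(J)$. Thus $S$ is a Schr\"odinger-Virasoro map. Undoing the two reflections gives the general form (\ref{eq:SV}).

If $J=I$, then $y=T(Sy)$ for $\mu_{I'}$-almost every $y$. So $y$ is almost surely a function of its restriction to $\phi(I)$, and (P4) gives $\phi(I)=I'$. Hence $S$ is bijective and $T=S^{-1}$ almost everywhere. \eop

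\section{Symmetries of the $N$-particle dynamics}

\subsection{Statement of the main theorem}

In this section $\Q$ and $\Q'$ are Dyson laws, in the sense of \S0.1, with the same number $N\ge2$ of particles. Their parameters $\beta\ge1$, their potentials and their initial laws may differ.

\begin{Theorem}[one-particle symmetries]\label{th:main}
Let $\Q,\Q'$ be Dyson laws on compact intervals $I,I'$.
\begin{itemize}
\item[(i)] Let $T:C(I)\to C(I')$ be an injective Borel map. Then $T^{\otimes N}_*\Q\sim\Q'$ if and only if $T$ is almost everywhere equal to a Schr\"odinger-Virasoro transformation.
\item[(ii)] Let $T_1,\ldots,T_N:C(I)\to C(I')$ be injective Borel maps. Then $(T_1\times\cdots\times T_N)_*\Q^<\sim(\Q')^<$ if and only if all the $T_i$ are almost everywhere equal to one and the same Schr\"odinger-Virasoro transformation, with sign $+$.
\end{itemize}
\end{Theorem}

Proper times do not respect a fixed time horizon, so we also need a version on $\R_+$.

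\begin{Definition}[finite delay]
A Borel bijection $T$ of $C(\R_+)$ has {\em finite delay} if for every $t$ there is $t'$ such that the restrictions of $Tx$ and of $T^{-1}x$ to $[0,t]$ depend only on $x|_{[0,t']}$.
\end{Definition}

The maps (\ref{eq:proper}) have finite delay, with $t'=2t$.

\begin{Theorem}[the half-line]\label{th:halfline}
Let $\Q,\Q'$ be Dyson laws on $\R_+$, and let $T$ be a bijection with finite delay. Then $T^{\otimes N}_*\Q$ and $\Q'$ induce equivalent laws on every interval $[0,t]$ if and only if, for Wiener-almost every $x$,
\[
(Tx)(t)=\pm\dot\phi(t)^{-1/2}x(\phi(t))+g(t),\qquad t\ge0,
\]
where $\phi$ is an increasing $C^1$-diffeomorphism of $\R_+$ and $\dot\phi,g\in H^1([0,t])$ for every $t$.
\end{Theorem}

\begin{Corollary}[exact symmetries]\label{cor:exact}
Let $\Q$ be the law of the equilibrium dynamics on $[0,1]$, and let $T:C([0,1])\to C([0,1])$ be a Borel map, not assumed injective. Then $T^{\otimes N}_*\Q=\Q$ if and only if $T$ is almost everywhere one of the following: the identity; the time reversal $x\mapsto x(1-\cdot)$; one of these two composed with $x\mapsto g-x$, where $g\in\R$ satisfies $V(g-\cdot)=V$.
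\end{Corollary}

\subsection{Reduction to two Brownian paths}

\begin{Lemma}\label{lem:reduction}
Let $\Q,\Q'$ be Dyson laws on $I,I'$, and let $J\subset I$. Let $T:C(I)\to C(I')$ and $R:C(I')\to C(J)$ be Borel maps with $R(Tx)=x|_J$ for all $x$. If $T^{\otimes N}_*\Q\sim\Q'$, then $T$ satisfies the hypotheses of Theorem \ref{th:core}.
\end{Lemma}

\Proof Let $\nu_I$ be the restriction of $\mu_I^{\otimes2}$ to the pairs which do not meet. By (P1), fewer than $N$ paths which do not meet can be completed, with positive probability, to $N$ paths which do not meet. So by Lemma \ref{lem:Dyson} the one- and two-particle marginals of $\Q$ are equivalent to $\mu_I$ and $\nu_I$. Taking marginals in the hypothesis, we get
\[
T_*\mu_I\sim\mu_{I'},\qquad(T\times T)_*\nu_I\sim\nu_{I'} .
\]
The second relation gives the second implication in (\ref{eq:H}). It also shows that $(R\times R)_*\nu_{I'}$ is equivalent to the image of $\nu_I$ under restriction to $J$, which is carried by the pairs that do not meet on $J$. Hence the set of pairs $(y,y')$ which do not meet on $I'$, while $Ry,Ry'$ meet on $J$, is $\mu_{I'}^{\otimes2}$-null. Its preimage under $T\times T$ is $\mu_I^{\otimes2}$-null, and this is the first implication. \eop

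\subsection{Proofs}

\noindent{\bf Proof of Theorem \ref{th:main}.} A Schr\"odinger-Virasoro transformation is a bijection which preserves the meeting relation in both directions, and also the order if its sign is $+$. So the ``if'' parts follow from Lemmas \ref{lem:SV} and \ref{lem:Dyson}.

An injective Borel map between Polish spaces has a Borel left inverse (Lusin-Souslin). So the ``only if'' part of (i) follows from Lemma \ref{lem:reduction} and Theorem \ref{th:core}, with $J=I$.

For (ii), fix $i<N$. The one-particle marginals of $\Q^<$ are equivalent to $\mu_I$, and the law of $(\lambda_i,\lambda_{i+1})$ is equivalent to $\mu_I^{\otimes2}$ restricted to $\{x<y\}$. The proof of Lemma \ref{lem:reduction} shows that each $T_j$ maps the class of $\mu_I$ to that of $\mu_{I'}$, and that
\begin{equation}\label{eq:two-maps}
x<y\quad\Longleftrightarrow\quad T_ix<T_{i+1}y\qquad\mbox{for almost every }(x,y).
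\end{equation}
Put $A(x)=\{y:y>x\}$. By (P1), $A(x')\subset A(x)$ up to a null set if and only if $x\le x'$ everywhere. By (\ref{eq:two-maps}), for almost every $x$ we have $A(x)=T_{i+1}^{-1}A(T_ix)$ up to a null set. Hence, for almost every $(x,x')$, we have $x\le x'$ if and only if $T_ix\le T_ix'$.

The pairs with $\min(x'-x)=0$ form a null set, because the initial values have a density and are independent of the increments. So we may replace $\le$ by $<$ on both sides. Theorem \ref{th:core} then shows that $T_i$ is almost everywhere a Schr\"odinger-Virasoro transformation $S$, necessarily with sign $+$. By (\ref{eq:two-maps}), for almost every $y$, the paths $y$ and $S^{-1}T_{i+1}y$ have the same paths below them, up to a null set. By (P1) they are equal. Thus $T_{i+1}=S$ almost everywhere. \eop

\noindent{\bf Proof of Theorem \ref{th:halfline}.} For the ``if'' part, apply Theorem \ref{th:main} to the intervals $[0,\phi(t)]$ and $[0,t]$. The exceptional null set plays no role, since $Tx|_{[0,t]}$ depends on a bounded part of $x$, on which $\Q$ is absolutely continuous with respect to Wiener measure.

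Conversely, let $J=[0,t_0]$. Choose $I'=[0,t_1]$ such that $x|_J$ is a function of $Tx|_{I'}$, and then $I=[0,t_2]\supset J$ such that $Tx|_{I'}$ is a function of $x|_I$. These functions are Borel, as one sees by extending paths by constants. By Lemma \ref{lem:reduction} and Theorem \ref{th:core}, almost surely
\begin{equation}\label{eq:inverse}
x(t)=\pm|\dot\psi(t)|^{-1/2}(Tx)(\psi(t))+k(t),\qquad t\in J,
\end{equation}
with $\psi,k$ as in Definition \ref{def:SV}. Values of $Tx$ at distinct times have a joint density, so the sign, $\psi(t)$ and $k(t)$ do not depend on $t_0$. Hence (\ref{eq:inverse}) holds on $\R_+$.

For each $t$, the path $Tx|_{[0,t]}$ is a function of some $x|_{[0,t']}$, and therefore of the restriction of $Tx$ to $\psi([0,t'])$. By (P4), $[0,t]\subset\psi([0,t'])$. So $\psi$ maps $\R_+$ onto $\R_+$, and is an increasing diffeomorphism. Inverting (\ref{eq:inverse}) gives the result, with $\phi=\psi^{-1}$. \eop

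\noindent{\bf Proof of Corollary \ref{cor:exact}.} The listed maps preserve $\Q$, by reversibility and by the symmetry of $W$. Conversely, let $T^{\otimes N}_*\Q=\Q$. The one-particle marginal $m$ of $\Q$ is equivalent to $\mu_{[0,1]}$, and $T_*m=m$. Let $E$ be the set of pairs which do not meet. Since the two-particle marginal is preserved, $E\subset(T\times T)^{-1}E$ up to a null set. These two sets have the same mass under $m\otimes m$, so they are equal up to a null set. By Theorem \ref{th:core}, $(Tx)(t)=\rho(t)x(\phi(t))+g(t)$, where $\rho=\pm|\dot\phi|^{-1/2}$ and $\phi$ is a diffeomorphism of $[0,1]$.

The mean and the variance of $\lambda_1(t)$ are finite and independent of $t$. Comparing variances gives $\rho\equiv\pm1$, so $\phi(t)\equiv t$ or $\phi(t)\equiv1-t$. Comparing means shows that $g$ is constant, and that $g=0$ if $\rho=1$. If $\rho=-1$, the invariance of ${\cal P}_{eq}$ gives $\sum_iV(g-\lambda_i)=\sum_iV(\lambda_i)$ on $\R^N$, that is, $V(g-\cdot)=V$. \eop

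\section{Collisions created by proper times}

\subsection{Statement}

We now measure by how much a transformation with proper times fails to be a symmetry.

\begin{Definition}[bounded deformations]\label{def:deformation}
A {\em bounded deformation} is a family of maps $T_\eps:C([0,2])\to C([0,1])$, defined for small $\eps>0$ by
\[
(T_\eps x)\big(t+\eps\theta_\eps(t,x)\big)=x(t)+\eps u_\eps(t,x),
\]
where $\theta_\eps,u_\eps$ are Borel in $x$ and continuous in $t$, and:
\begin{itemize}
\item[(i)] for some constant $M>0$, $|u_\eps|\le M$, $\theta_\eps(0,x)=0$, and $\theta_\eps(\cdot,x)$ is $M$-Lipschitz;
\item[(ii)] $\theta_\eps\to\theta$ uniformly as $\eps\to0$, and $\theta(t,x)$ is, for each $t$, a continuous function of $x|_{[0,t]}$.
\end{itemize}
Its clock is {\em path-dependent} if $\theta(t,\cdot)$ is not constant for some $t\in(0,1)$.
\end{Definition}

The maps (\ref{eq:proper}) form a bounded deformation, with $\theta(t,x)=2\int_0^t\partial_av(s,x(s))\,ds$. The clock is path-dependent as soon as $\partial_a^2v\not\equiv0$ on $(0,1)\times\R$. Likewise, a generator (\ref{eq:NP}) whose powers of $\lambda$ are cut off at large $|\lambda|$ defines a bounded deformation, with $u_\eps=\delta\lambda$ and $\theta_\eps=\delta t$.

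\begin{Theorem}[collision exponent]\label{th:exponent}
Let $\lambda$ be the equilibrium dynamics, with $N\ge2$ and $\beta>1$. Let $(T_\eps)$ be a bounded deformation with a path-dependent clock, and let $p(\eps)$ be the probability that two of the paths $T_\eps\lambda_1,\ldots,T_\eps\lambda_N$ meet on $[0,1]$. There are constants $c,C>0$ such that, for all small $\eps$,
\begin{equation}\label{eq:exponent}
c\,\eps^{(\beta-1)/2}\le p(\eps)\le C\,\eps^{(\beta-1)/2}.
\end{equation}
In particular, let $\Q$ and $\Q_\eps$ be the laws on $[0,1]$ of $\lambda$ and of $T_\eps^{\otimes N}\lambda$. If $1<\beta\le3$, there is no $Z\in L^1(\Q)$ such that $\|\Q_\eps-(1+\eps Z)\Q\|_{TV}=o(\eps)$.
\end{Theorem}

The last assertion follows from the lower bound, because $(1+\eps Z)\Q$ gives no mass to collisions.

The exponent has a simple origin. The clocks of two particles depend on their pasts, so they differ by an amount of order $\eps$ even when the particles are close. During such a lag a Brownian path moves by $\sqrt\eps$. A gap behaves like a Bessel process of dimension $\beta+1$, which reaches the level $\sqrt\eps$ with probability of order $(\sqrt\eps)^{\beta-1}$.

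Below, $M\eps\le\frac12$, and $c,C$ are positive constants independent of $\eps$.

\subsection{The upper bound}

For $\lambda\in\R^N$ let $G(\lambda)=\min_{i\ne j}|\lambda_i-\lambda_j|$. For every pair $i\ne j$,
\[
e^{-W(\lambda)}\le|\lambda_i-\lambda_j|^\beta\prod_k(1+|\lambda_k|)^{\beta N}e^{-V(\lambda_k)},
\]
and each factor of the product is bounded and integrable. Hence
\begin{equation}\label{eq:gap}
{\cal P}_{eq}(G\le r)\le Cr^{\beta+1},\qquad r>0 .
\end{equation}

Let $h=4M\eps$. If $T_\eps\lambda_i$ and $T_\eps\lambda_j$ meet, there are $t,t'\in[0,2]$ with $|t-t'|\le h$ and
\begin{equation}\label{eq:near}
|\lambda_i(t)-\lambda_j(t')|\le2M\eps .
\end{equation}
Both times lie in one of the windows $[kh,(k+2)h]$, where $k$ is an integer in $[0,2/h]$. Let $E$ be the event that (\ref{eq:near}) holds for some $i\ne j$ and some $t,t'\in[0,2h]$. By stationarity, $p(\eps)\le C\eps^{-1}\,\mathbb P(E)$.

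To estimate $\mathbb P(E)$ we remove the singular drift by the forward-backward decomposition of Lyons and Zheng \cite{LyoZhe}. The reversed process $\lambda(2h-\cdot)$ has the same law as $\lambda$ on $[0,2h]$, so it solves (\ref{eq:L}) with some Brownian motion $\widehat B$. Subtracting the two equations gives
\[
2\big(\lambda(t)-\lambda(s)\big)=B(t)-B(s)+\widehat B(2h-t)-\widehat B(2h-s).
\]
Let $R$, resp.\ $\widehat R$, be the largest oscillation on $[0,2h]$ of a coordinate of $B$, resp.\ $\widehat B$. Each $\lambda_i$ oscillates by at most $\max(R,\widehat R)$. So on $E$, both $G(\lambda(0))$ and $G(\lambda(2h))$ are at most $2\max(R,\widehat R)+2M\eps$. According to which of $R,\widehat R$ is larger, we get
\[
E\subset\big\{G(\lambda(0))\le2R+2M\eps\big\}\cup\big\{G(\lambda(2h))\le2\widehat R+2M\eps\big\}.
\]
The two events on the right have the same probability, and $R$ is independent of $\lambda(0)$. By (\ref{eq:gap}) and Brownian scaling,
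\[
\mathbb P(E)\le C\,\E(R+\eps)^{\beta+1}\le C\eps^{(\beta+1)/2}.
\]
This proves the upper bound in (\ref{eq:exponent}).

\subsection{The lower bound}

We let two particles accumulate a lag between their clocks, bring them to distance $\sqrt\eps$, and then move them together quickly.

\medskip
\noindent{\bf A. Creating a lag.} Choose $t_1\in(0,1)$ such that $\theta(t_1,\cdot)$ is not constant. Take two paths on which it has different values, and a third path above both. One of the first two, together with the third, gives paths $\gamma_1<\gamma_2$ on $[0,t_1]$ with
\[
4\kappa:=|\theta(t_1,\gamma_1)-\theta(t_1,\gamma_2)|>0 .
\]
Put $r_*=\gamma_2(t_1)-\gamma_1(t_1)$, and $\gamma_j=\gamma_2+(j-2)(r_*+7)$ for $j\ge3$. Let $E_0$ be the event that $|\lambda_j-\gamma_j|<\alpha$ on $[0,t_1]$ for all $j$. We choose $\alpha\in(0,1]$ so small that $4\alpha\le\min(\gamma_2-\gamma_1)$, and that $|\theta(t_1,\lambda_j)-\theta(t_1,\gamma_j)|\le\kappa/2$ on $E_0$ for $j=1,2$. By Lemma \ref{lem:Dyson}, $\mathbb P(E_0)>0$.

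Fix $\eta>0$ with $t_1+2\eta<1$ and $2M\eta\le\kappa$, and let $\ell(t)=\theta_\eps(t,\lambda_1)-\theta_\eps(t,\lambda_2)$. By Definition \ref{def:deformation}, for small $\eps$ we have on $E_0$
\begin{equation}\label{eq:lag}
\kappa\le|\ell(t)|\le2M,\qquad t_1\le t\le t_1+\eta,
\end{equation}
and $\ell(t)$ has the sign of $\theta(t_1,\gamma_1)-\theta(t_1,\gamma_2)$. We treat the case $\ell>0$. The other case is its mirror image, in which particles $1$ and $2$ exchange roles and move upwards instead of downwards.

\medskip
\noindent{\bf B. Closing the gap in a model dynamics.} Fix a configuration $\lambda(t_1)$ allowed by $E_0$. Let $\mathbb P^0$ be the law of the solution of (\ref{eq:L}) after time $t_1$, with $W$ replaced by $W_0=-\beta\log(\lambda_2-\lambda_1)$. Under $\mathbb P^0$ the processes
\[
r=\lambda_2-\lambda_1,\qquad m=\tfrac12(\lambda_1+\lambda_2),\qquad\lambda_3,\ldots,\lambda_N
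\]
are independent. The first is a Bessel process of dimension $\beta+1$ run at speed $4$, started from some $r_0\in[r_*/2,3r_*/2]$. The others are Brownian motions, up to a constant factor.

Let $\tau$ be the first time after $t_1$ at which $r=\sqrt\eps$, and let $E_r$ be the event that $\tau\le t_1+\eta$ and $r\le2r_0$ on $[t_1,\tau]$. The Doob transform by the function $r^{1-\beta}$ changes the dimension from $\beta+1$ to $3-\beta$ (see \cite[Chapters VIII and XI]{RevYor} for Doob transforms and Bessel processes). Denoting by $\mathbb P^{(3-\beta)}_{r_0}$ the law of the transformed process, stopped at $0$, we have
\[
\mathbb P^0(E_r)=\big(\sqrt\eps/r_0\big)^{\beta-1}\;\mathbb P^{(3-\beta)}_{r_0}(E_r).
\]
The last factor is at least the probability that the transformed process reaches $0$ within time $\eta$ without exceeding $2r_0$. This is positive because $3-\beta<2$, and by scaling it is smallest for $r_0=3r_*/2$. Let $E_1$ be the event that $E_r$ holds and that $m,\lambda_3,\ldots,\lambda_N$ move by at most $1$ during $[t_1,\tau]$. By independence, $\mathbb P^0(E_1)\ge c\,\eps^{(\beta-1)/2}$.

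Put $\tau'=\tau+4M\eps$. Let $E_2$ be the event that no particle moves by more than $3\sqrt\eps$ from its position at time $\tau$ during $[\tau,\tau']$, and that
\begin{equation}\label{eq:drop}
\lambda_2(t)\le\lambda_1(\tau)-\sqrt\eps\qquad\mbox{for all }t\in[\tau+\kappa\eps/2,\ \tau'].
\end{equation}
By the strong Markov property, scaling and translation invariance, the probability of $E_2$ given the past up to time $\tau$ is a constant independent of $\eps$. This constant is positive by Lemma \ref{lem:Dyson} for two particles. Indeed, $E_2$ contains a neighbourhood of the motion in which $\lambda_1$ and $\lambda_2$ descend in parallel by $\frac52\sqrt\eps$ within time $\kappa\eps/2$ and then rest, while the other particles do not move. Therefore
\begin{equation}\label{eq:model}
\mathbb P^0(E_1\cap E_2)\ge c\,\eps^{(\beta-1)/2}.
\end{equation}

\medskip
\noindent{\bf C. Returning to the true dynamics.} Let $3\sqrt\eps\le1$. On $E_1\cap E_2$, during $[t_1,\tau']$, we have $\lambda_2\le\gamma_2(t_1)+r_*+3$, and $|\lambda_j-\gamma_j(t_1)|\le3$ for $j\ge3$. So the configuration stays in a fixed bounded set $\cal K$ on which all gaps except the first are at least $1$.

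Let $U=W-W_0$. By Girsanov's theorem and It\^o's formula, on $E_1\cap E_2$ the density of the true dynamics with respect to $\mathbb P^0$, up to time $\tau'$, is
\[
\exp\Big(-\tfrac12U(\lambda(\tau'))+\tfrac12U(\lambda(t_1))+\int_{t_1}^{\tau'}\Big[\tfrac12\Delta U+\frac\beta2\,\frac{\partial_2U-\partial_1U}{\lambda_2-\lambda_1}-\tfrac14|\nabla U|^2\Big]dt\Big).
\]
As long as $\lambda_3,\ldots,\lambda_N$ stay away from each other and from $[\lambda_1,\lambda_2]$, the function $U$ is $C^2$, including at $\lambda_1=\lambda_2$. It is symmetric in $\lambda_1,\lambda_2$. Hence the difference quotient is bounded on $\cal K$, as are the other terms, and the density is bounded below by a positive constant. By (\ref{eq:model}) and the Markov property at time $t_1$,
\[
\mathbb P(E_0\cap E_1\cap E_2)\ge c\,\eps^{(\beta-1)/2}.
\]

\medskip
\noindent{\bf D. The collision.} Assume that $E_0\cap E_1\cap E_2$ holds and that $\eps$ is small. Let $s=\tau+\eps\theta_\eps(\tau,\lambda_1)$; then $s<1$. The clock $t\mapsto t+\eps\theta_\eps(t,\lambda_2)$ of the second particle has slope between $\frac12$ and $2$, and it reads $s-\eps\ell(\tau)$ at time $\tau$. By (\ref{eq:lag}), it reads $s$ at some time $t'\in[\tau+\kappa\eps/2,\tau']$. By (\ref{eq:drop}), as soon as $2M\eps<\sqrt\eps$,
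\[
(T_\eps\lambda_2)(s)\le\lambda_2(t')+M\eps\le\lambda_1(\tau)-\sqrt\eps+M\eps<\lambda_1(\tau)-M\eps\le(T_\eps\lambda_1)(s).
\]
At time $0$, however, $(T_\eps\lambda_2)(0)-(T_\eps\lambda_1)(0)\ge2\alpha-2M\eps>0$. So the two deformed paths meet on $[0,s]$. This completes the proof of Theorem \ref{th:exponent}. \eop

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:SV}}

This is a classical fact on Gaussian measures, compare \cite{She}. We use the following criterion \cite[Theorem 7.7]{LipShi}. Suppose that $dx=dB+b(t,x)\,dt$, where $b$ is a non-anticipating functional and $\int b(t,x)^2dt<\infty$ for every continuous path. Then the law of $x$ is equivalent to that of a Brownian motion with the same initial value.

By (P2) we may assume that $\phi$ is increasing and that the sign is $+$. Let $y$ have law $\mu_{I'}$, and put $\rho=\dot\phi^{-1/2}\in H^1(J)$, $z=y\circ\phi$ and $x=Sy=\rho z+g$. The process $z$ is a continuous martingale with $d\langle z\rangle=2\dot\phi\,dt$. So $dB:=\rho\,dz$ defines a Brownian motion, and
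\[
dx=dB+\Big(\frac{\dot\rho}\rho\,(x-g)+\dot g\Big)dt .
\]
The drift is square integrable along every continuous path, and the initial value of $x$ has a positive density. The criterion applies conditionally on the initial value. \eop

\subsection{Proof of Lemma \ref{lem:Dyson}}

Fix an initial configuration of distinct points. For $V=0$ and $\beta\ge1$, equation (\ref{eq:L}) has a unique solution, which is defined for all times and has no collisions \cite{RogShi,CepLep}. By Girsanov's theorem, the same holds for general $V$ up to the exit time from any ball. Since $V''$ is bounded below, the generator $L$ of (\ref{eq:L}) satisfies
\[
L|\lambda|^2=2N+\beta N(N-1)-2\sum_i\lambda_iV'(\lambda_i)\le C(1+|\lambda|^2),
\]
which excludes explosion.

Let $O_n=\{\lambda\in\R^N:|\lambda|<n,\ \min_{i\ne j}|\lambda_i-\lambda_j|>1/n\}$. The drift is bounded on $O_n$. By Girsanov's theorem again, the law of the solution and Wiener measure are equivalent on the set of paths which stay in $O_n$ during $I$. These sets increase to the set of $N$-tuples of paths no two of which meet, and this set carries the law of the solution. This proves the second assertion. The first follows by integration over the initial configuration. \eop

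\end{document}
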